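\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\sspan}{span}
\newcommand{\f}{\mathfrak{f}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\orbit}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

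\title{Degrees of equations of coadjoint orbits\\ of free nilpotent Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Coadjoint orbits of nilpotent Lie groups are given by linear equations in step 2 and by equations of degree at most two in step 3.
We study the least degree $D(r,s)$ that suffices for all coadjoint orbits, special ones included, of the free Carnot group of rank $r \geqslant 2$ and step $s \geqslant 2$.

We prove that $D(r,s) \leqslant 2^{s-2}$, with equality if and only if $r \geqslant s-1$.
For $s \geqslant 3$ the bound is attained on an explicit $s$-step Lie algebra of dimension $2^{s-1}$ with two independent Casimir functions. For $s=3$ this is the Engel algebra.

For arbitrary rank we find $\log D(r,s)$ up to an error $O(s^{2/3}\log s)$ that is uniform in $r$.
In particular, $\log_2 D(r,s) \sim s/\log_r s$ for fixed $r$ as $s \to \infty$.
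Thus no bound polynomial in the step holds even in rank 2.
\end{abstract}

\section*{Introduction}

Our aim is to find out how large the degrees of the equations of a coadjoint orbit of a nilpotent Lie group have to be.
Such equations appear in left-invariant optimal control problems~\cite{agrachev-sachkov}.
They are relations that the momentum of an extremal satisfies at all times, whatever the set of controls is.
Every orbit of a nilpotent group is also an orbit of a free nilpotent group, so it is enough to consider free Carnot groups.
Let $D(r,s)$ be the least $d$ such that each coadjoint orbit of the free Carnot group of rank $r \geqslant 2$ and step $s \geqslant 2$ is the common zero set of polynomials of degree at most $d$.
The polynomials may depend on the orbit.

In step 2 all orbits are affine subspaces; Yu.\,L.~Sachkov~\cite{sachkov} gave their explicit description.
A.\,V.~Podobryaev~\cite{podobryaev} considered all orbits in step 3 and general orbits in step 4.
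The functions in these descriptions have large degrees when the rank is large.
However, they become linear or quadratic as soon as the linear functions that are constant on the orbit are replaced by their values.
It is pointed out in~\cite[Section~5]{podobryaev} that the method does not extend to special orbits in step 4 or to steps $s \geqslant 5$.
Later F.~Filbir, D.~Nobile and M.~Rauscher~\cite{fnr} characterized the orbits in general position for any step and found their dimensions and jump indices.

Familiar examples of high step suggest that $D(r,s)$ grows slowly.
For standard filiform algebras, invariants of degree at most three generate the field of invariants in every step~\cite{bavula-lenagan,jesus-schneider}.
The Cayley hypersurfaces of M.~Eastwood and V.~Ezhov~\cite{eastwood-ezhov} (see also~\cite{fels-kaup}) give, after passing to a semidirect product, coadjoint orbits that require an equation of degree $s-1$ in step $s$.
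We do not know a better lower bound in the literature.

We show that the growth is exponential:
$$
D(r,s) \leqslant 2^{s-2}, \quad \text{with equality if and only if} \quad r \geqslant s-1.
$$
In particular, for $r \geqslant 3$ some orbits in step 4 cannot be described by quadratic or even cubic equations.
For every $s \geqslant 3$ we construct a Lie algebra of step $s$ and dimension $2^{s-1}$ with a linear Casimir function $z$, such that the orbits in the hyperplane $z=1$ are hypersurfaces of degree $2^{s-2}$.
No nilpotent Lie algebra of smaller dimension has an orbit that is a hypersurface of this degree in its affine hull.

For smaller ranks the answer involves a divisor function.
Let $k_1 \leqslant k_2 \leqslant \dots$ be the degrees of the elements of a homogeneous basis of the free Lie algebra of rank $r$, and put
\begin{equation}
\label{eq-tau}
\tau_r(c) = \max\Bigl\{ \prod_i (e_i+1) \Bigm| e_i \in \mathbb{Z}_{\geqslant 0}, \ \sum_i e_ik_i \leqslant c \Bigr\}.
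\end{equation}
If $r$ is a prime power, then the $k_i$ are also the degrees of the monic irreducible polynomials over $\mathbb{F}_r$.
In that case $\tau_r(c)$ is the largest number of monic divisors of a polynomial of degree $c$, which was studied by A.~Afshar~\cite{afshar}.
We prove that for all $r,s \geqslant 2$
$$
2^{-C s^{2/3}\log s}\,\tau_r(s) \leqslant D(r,s) \leqslant \tau_r(s-2),
$$
where $C$ is an absolute constant.
This gives the asymptotics of $\log D(r,s)$ as $s \to \infty$, uniformly in the rank.
For fixed rank, $\log_2 D(r,s) \sim s/\log_r s$.
We do not determine the exact value of $D(r,s)$ for $r < s-1$.

The upper bounds are obtained by counting degrees in the classical Chevalley--Rosenlicht parametrization of an orbit, in the form used by L.~Pukanszky (see~\cite[Section~3.1]{corwin-greenleaf}).
The bound $2^{s-2}$ itself is an easy consequence of this parametrization.
The main points of the paper are the examples and the dependence on the rank.

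The text is organized as follows.
Section~\ref{sec-defs} fixes notation.
In Section~\ref{sec-construction} we construct Lie algebras with Casimir functions of high degree (Theorem~\ref{th-casimir}).
Section~\ref{sec-orbits} contains the upper bound (Theorem~\ref{th-upper}) and the exact value for $r \geqslant s-1$ (Theorem~\ref{th-exact}).
In Section~\ref{sec-rank} we transfer the examples to free Carnot groups of any rank (Theorem~\ref{th-asymptotics}).
Explicit formulas for steps 4 and 5 are given in the Appendix.

\section{\label{sec-defs}Definitions and notation}

All Lie algebras are real, and all Lie groups are connected and simply connected.

Let $\f = \bigoplus_{k \geqslant 1} \f_k$ be the free Lie algebra of rank $r \geqslant 2$.
Fix a homogeneous basis $b_1, b_2, \dots$ of $\f$ whose degrees $k_i = \deg b_i$ do not decrease.
The function $\tau_r$ is defined by~\eqref{eq-tau}.
Lowering one nonzero exponent in~\eqref{eq-tau} by one, we see that
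\begin{equation}
\label{eq-tau-growth}
\tau_r(c+1) \leqslant 2\tau_r(c), \qquad \text{hence} \qquad \tau_r(c) \leqslant 2^c.
\end{equation}

\begin{definition}
The \emph{free Carnot group of rank $r$ and step $s$} is the Lie group $G$ with the Lie algebra $\g = \f / \bigoplus_{k > s}\f_k = \g_1 \oplus \dots \oplus \g_s$.
\end{definition}

Let $\n$ be a finite-dimensional nilpotent Lie algebra.
We regard its elements as linear functions on $\n^*$.
For $\xi,\eta \in \n$ and $p \in \n^*$ put $B_p(\xi,\eta) = p([\xi,\eta])$ and $\xi p = -B_p(\xi,\,\cdot\,) \in \n^*$.
The tangent space at $p$ to the coadjoint orbit is $\n p = (\Ker B_p)^{\circ}$, where $\circ$ denotes the annihilator.
A \emph{Casimir function} is a polynomial on $\n^*$ that is constant on coadjoint orbits.

\begin{definition}
For a coadjoint orbit $\orbit \subset \n^*$, let $\delta(\orbit)$ be the least $d \geqslant 1$ such that $\orbit$ is the common zero set of a family of polynomials of degree at most $d$.
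For $r,s \geqslant 2$, let $D(r,s)$ be the maximum of $\delta(\orbit)$ over all coadjoint orbits of the free Carnot group of rank $r$ and step $s$.
\end{definition}

\begin{remark}
\label{rem-quotient}
If $\n$ has step at most $s$ and is generated by at most $r$ elements, then it is a quotient of $\g$.
The linear embedding $\n^* \subset \g^*$ takes coadjoint orbits to coadjoint orbits and preserves $\delta$.
So $\delta(\orbit) \leqslant D(r,s)$ for each orbit $\orbit \subset \n^*$.
\end{remark}

We will use three classical facts on free Lie algebras, see~\cite{bourbaki,reutenauer}.
\begin{itemize}
\item \emph{Witt's formula.} We have $\sum_{d \mid k} d \dim \f_d = r^k$.
\item \emph{The Shirshov--Witt theorem.} A subalgebra of a free Lie algebra is free.
\item \emph{Lazard's elimination theorem.} If a Lie algebra is freely generated by $\{y_0\} \sqcup Y$, then the ideal generated by $Y$ has codimension one. As a Lie algebra it is freely generated by the elements $(\ad y_0)^m y$, where $m \geqslant 0$ and $y \in Y$.
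\end{itemize}

\section{\label{sec-construction}Construction of Casimir functions of high degree}

Fix positive integers $e = (e_1,\dots,e_q)$, where $q \geqslant 1$.
Let $W$ be the space of polynomials $P = \sum x_{\alpha}T^{\alpha}$ in $T_1,\dots,T_q$ whose degree in $T_j$ is at most $e_j$ for each $j$.
The coefficients $x_{\alpha}$ are coordinates on $W$, and
$$
\dim W = N = (e_1+1)\cdots(e_q+1).
$$
Let $c_j(P) \in \R[T_1,\dots,T_{j-1}]$ be the coefficient of $T_j^{e_j}\cdots T_q^{e_q}$ in $P$.
Thus $c_1(P) = x_e$ and $c_{q+1}(P) = P$.
Define polynomial functions on $W$ recursively:
\begin{equation}
\label{eq-t}
t_j = c_j(P)(t_1,\dots,t_{j-1}), \quad j = 1,\dots,q+1, \qquad f = t_{q+1} = P(t_1,\dots,t_q).
\end{equation}

\begin{proposition}
\label{prop-degree}
The function $f$ has degree $N$, and its leading form is $x_e^N$.
The function $f - x_0$ does not depend on the constant term $x_0$ of $P$.
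\end{proposition}

\begin{proof}
Put $N_j = \prod_{i<j}(e_i+1)$. We show by induction that $t_j$ has the leading form $x_e^{N_j}$.
The monomial $T^{\beta}$ of $c_j(P)$ contributes to $t_j$ a term of degree $1 + \sum_{i<j}\beta_iN_i$.
This degree is maximal only for $\beta = (e_1,\dots,e_{j-1})$.
The maximum equals $N_j$, and the coefficient of the corresponding monomial is $x_e$.
The second statement holds because $c_1(P),\dots,c_q(P)$ do not involve $x_0$.
\end{proof}

We now look for affine vector fields on $W$ that preserve $f$.
It is convenient to write them as linear operators on the space $V = \R \oplus W$ with points $(z,P)$.
All our operators take values in the subspace $W = \{z=0\}$. Put
$$
R_j(z,P) = zT_j - c_j(P), \qquad \partial_j(z,P) = \partial P/\partial T_j, \qquad
\psi_j = T_j^{e_j-1}T_{j+1}^{e_{j+1}}\cdots T_q^{e_q}.
$$
Let $\Psi_j$ be the span of the monomials dividing $\psi_j$.
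For $\psi \in \Psi_j$ let $\eps_j(\psi)$ be the coefficient of $\psi_j$ in $\psi$.
Define operators on $V$ by
$$
M_j(\psi) : (z,P) \mapsto \psi\, R_j(z,P), \qquad E_j(\psi) = M_j(\psi) - \eps_j(\psi)\partial_j, \qquad \psi \in \Psi_j.
$$
The polynomial $R_j$ does not contain $T_{j+1},\dots,T_q$, and the degree of $\psi\, c_j(P)$ in $T_j$ is less than $e_j$. Therefore
\begin{equation}
\label{eq-c}
c_i(\psi R_j) =
\begin{cases}
c_i(\psi)R_j, & i>j,\\
\eps_j(\psi)z, & i=j,\\
0, & i<j,
\end{cases}
\qquad\quad
c_i(\partial_jP) =
\begin{cases}
\partial_jc_i(P), & i>j,\\
0, & i \leqslant j.
\end{cases}
\end{equation}

\begin{proposition}
\label{prop-invariant}
Identify the hyperplane $z=1$ with $W$. The vector field $\dot P = E_j(\psi)(1,P)$ preserves the function $f$.
\end{proposition}

\begin{proof}
Put $\eps = \eps_j(\psi)$. We claim that $\dot t_j = \eps$ and $\dot t_i = 0$ for all other $i \leqslant q+1$.
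Differentiating~\eqref{eq-t}, we get
$$
\dot t_i = c_i(\dot P)(t) + \sum_{a<i} (\partial_ac_i(P))(t)\,\dot t_a.
$$
Together with~\eqref{eq-c}, this gives the claim for $i \leqslant j$.
For $i>j$ we obtain by induction
$$
\dot t_i = c_i(\psi)(t)\,R_j(1,P)(t) - \eps\,(\partial_jc_i(P))(t) + \eps\,(\partial_jc_i(P))(t).
$$
This is zero, since $R_j(1,P)(t) = t_j - c_j(P)(t) = 0$.
\end{proof}

\begin{proposition}
\label{prop-algebra}
The operators $E_j(\psi)$, where $1 \leqslant j \leqslant q$ and $\psi \in \Psi_j$, span a Lie algebra $\fl$ of dimension $N-1$ with the brackets
\begin{align}
[E_i(\varphi),E_j(\psi)] &= -E_j\bigl(\varphi\, c_i(\psi) + \eps_i(\varphi)\partial_i\psi\bigr), \qquad i>j, \label{eq-bracket-ij}\\
[E_j(\varphi),E_j(\psi)] &= E_j\bigl(\eps_j(\psi)\partial_j\varphi - \eps_j(\varphi)\partial_j\psi\bigr). \label{eq-bracket-jj}
\end{align}
For every $P \in W$ the map $\fl \to W$, $E \mapsto E(1,P)$, is injective.
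\end{proposition}

\begin{proof}
Write $z\psi$ for the operator $(z,P) \mapsto z\psi$. By definition,
$$
M_i(\varphi)M_j(\psi)(z,P) = -\varphi\, c_i(\psi R_j), \qquad
[\partial_i,M_j(\psi)](z,P) = \partial_i(\psi R_j) + \psi\, c_j(\partial_iP).
$$
So~\eqref{eq-c} gives
$$
M_i(\varphi)M_j(\psi) =
\begin{cases}
-M_j(\varphi\, c_i(\psi)), & i>j,\\
-\eps_j(\psi)\,z\varphi, & i=j,\\
0, & i<j,
\end{cases}
\qquad
[\partial_i,M_j(\psi)] =
\begin{cases}
M_j(\partial_i\psi), & i>j,\\
M_j(\partial_j\psi) + z\psi, & i=j,\\
0, & i<j.
\end{cases}
$$
Substitute these expressions into the commutators. For $i=j$ the terms with $z\varphi$ and $z\psi$ cancel.
We get~\eqref{eq-bracket-ij} and~\eqref{eq-bracket-jj} with $M_j$ in place of $E_j$ on the right.
The arguments on the right lie in $\Psi_j$ and are annihilated by $\eps_j$, so $M_j$ and $E_j$ agree on them.

Order the monomials lexicographically, comparing the exponents of $T_q$ first, then those of $T_{q-1}$, and so on.
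For a monomial $\psi \in \Psi_j$, the leading term of $E_j(\psi)(1,P)$ is $T_j\psi$.
Each of the $N-1$ nonconstant monomials of $W$ arises in this way exactly once.
This proves the statements on dimension and injectivity.
\end{proof}

\begin{definition}
Let $\n_e = \fl \ltimes V^*$, where $V^*$ is a commutative ideal with the basis $z, x_{\alpha}$, and $[E,x] = -x \circ E$ for $E \in \fl$, $x \in V^*$.
Put $X_j = E_j(\psi_j)$. If $e_j \geqslant 2$, put also $Z_j = E_j(\psi_j/T_j)$.
\end{definition}

The weights in the next statement will be needed in Section~\ref{sec-rank}.

\begin{proposition}
\label{prop-generators}
The Lie algebra $\n_e$ is nilpotent of step $2 + \sum e_j$ and is generated by $x_0$, the elements $X_j$ and the elements $Z_j$.
Assign to these generators the weights $\kappa_0$, $\kappa_j$ and $2\kappa_j$, respectively, where $\kappa_0,\dots,\kappa_q$ are positive integers.
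Then an iterated commutator of generators vanishes if its total weight exceeds
$$
\kappa_0 + H, \qquad \text{where} \quad H = \max_{1 \leqslant j \leqslant q}\kappa_j + \sum_{j=1}^q e_j\kappa_j.
$$
\end{proposition}

\begin{proof}
Let $\psi \in \Psi_j$ be a monomial divisible by $T_i$.
If $i>j$, then $\psi_ic_i(\psi)$ is either $\psi/T_i$ or zero.
So by~\eqref{eq-bracket-ij} the commutator $[X_i,E_j(\psi)]$ is a negative multiple of $E_j(\psi/T_i)$.
By~\eqref{eq-bracket-jj} the same holds if $i=j$ and $\psi \neq \psi_j$.
Hence the elements $X_j$ and $Z_j$ generate $\fl$.

The operator $X_j$ takes $T^{\alpha}$ to a negative multiple of $T^{\alpha}/T_j$ if $\alpha_j>0$, and to zero otherwise.
The operator $Z_j$ takes $T^{\alpha}$ to $-T^{\alpha}/T_j^2$ or to zero.
Also, $X_j(1,0) = T_j\psi_j$ and $Z_j(1,0) = \psi_j$.
It follows that for $\alpha_j<e_j$ the commutator $[X_j,x_{\alpha}]$ is a positive multiple of $x_{\beta}$, where $T^{\beta} = T_jT^{\alpha}$.
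It also follows that $[X_1,x_e] = -z$.
So our elements generate $V^*$ as well, and $z$ is a multiple of a commutator of length $2+\sum e_j$.

Give the monomial $T^{\alpha}$ the height $\sum\alpha_j\kappa_j$, and give the vector $(1,0)$ the height $H$.
By the previous paragraph, each of the operators $X_j$, $Z_j$ lowers the height by at least its weight.
So a product of these operators of total weight greater than $H$ is zero.
This proves the last statement for commutators that contain $x_0$ at most once.
All other commutators vanish because $V^*$ is a commutative ideal.
Taking all $\kappa_j = 1$, we see that the step is at most $2+\sum e_j$.
\end{proof}

\begin{theorem}
\label{th-casimir}
The nilpotent Lie algebra $\n_e$ has dimension $2N$ and step $2+\sum e_j$, where $N = \prod(e_j+1)$. Moreover,\\
\emph{(1)} its coadjoint orbits in the hyperplane $z=1$ are the hypersurfaces $f = \const$\emph{;}\\
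\emph{(2)} a polynomial of degree less than $N$ that vanishes on one of these orbits vanishes on the whole hyperplane, so these orbits have $\delta = N$\emph{;}\\
\emph{(3)} the algebra of Casimir functions is $\R[z,C_e]$, where $C_e = z^Nf(P/z)$.
\end{theorem}

\begin{proof}
The dimension and the step are given by Propositions~\ref{prop-algebra} and~\ref{prop-generators}.

(1) We have $\n_e^* = \fl^* \oplus V$.
The projection to $V$ is equivariant, where $\fl$ acts on $V$ by the operators above and $V^*$ acts trivially.
By Proposition~\ref{prop-invariant} the set $\{z=1,\ f=c\}$ is invariant.
By Proposition~\ref{prop-degree} it is the graph of a polynomial, so it is a connected manifold of dimension $2N-2$.
Let $p$ be a point of this set with the projection $(1,P)$.
Then $B_p(V^*,V^*) = 0$ and $B_p(E,x) = -x(E(1,P))$ for $E \in \fl$, $x \in V^*$.
The injectivity in Proposition~\ref{prop-algebra} gives $\rk B_p \geqslant 2\dim\fl = 2N-2$.
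Thus every orbit in our set is open in it, and there is only one orbit.

(2) Since $f-c$ is monic of degree one in $x_0$, a polynomial on the hyperplane that vanishes on the orbit is divisible by $f-c$. It remains to recall that $\deg f = N$.

(3) By~(1) and homogeneity, the orbits in the domain $z \neq 0$ are the joint level sets of $z$ and $C_e$.
In this domain $C_e$ can replace $x_0$ as a coordinate.
So every Casimir function lies in $\R[z,z^{-1},C_e]$.
Negative powers of $z$ cannot occur, because $C_e|_{z=0} = x_e^N$ is not constant.
\end{proof}

\begin{example}
For $q=1$ and $e_1=1$ we get the Engel algebra:
$$
[X_1,x_0] = 2x_1, \qquad [X_1,x_1] = -z, \qquad C_e = zx_0 + x_1^2.
$$
The orbits with $z \neq 0$ are parabolic cylinders.
The cases $e=(1,1)$ and $e=(1,1,1)$ are written out in the Appendix.
\end{example}

\section{\label{sec-orbits}Coadjoint orbits}

Let $\g$ be the free nilpotent Lie algebra of rank $r$ and step $s$.
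Fix $p \in \g^*$, let $\orbit$ be its orbit, and put $n = \dim\orbit$. Consider the subspaces
$$
\g^k = \bigoplus_{m \geqslant k}\g_m, \qquad F_{\ell} = (\g^{s-\ell+1})^{\circ} \subset \g^*, \qquad \h_{\ell} = \{\xi \in \g \mid \xi p \in F_{\ell}\}.
$$
We have $F_0 = \g^*$, $F_{\ell} = 0$ for $\ell \geqslant s$, and $\g^kF_{\ell} \subset F_{\ell+k}$.
Also, $\g = \h_1 \supset \dots \supset \h_s = \Ker B_p$.

Any two flags admit a common adapted basis.
So we can choose a basis of $\g$ such that each $\g^k$ and each $\h_{\ell}$ is spanned by a part of it.
Let $Y_1,\dots,Y_n$ be the basis vectors outside $\Ker B_p$. Put
$$
m_i = \max\{k \mid Y_i \in \g^k\}, \qquad \ell_i = \max\{\ell \mid Y_i \in \h_{\ell}\},
$$
and number the vectors so that $1 \leqslant \ell_1 \leqslant \dots \leqslant \ell_n$.
Note that at most $\dim\g_k$ of the numbers $m_i$ are equal to $k$.

The vectors $Y_ip$ with $\ell_i = \ell$ are linearly independent in $F_{\ell}/F_{\ell+1}$.
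Complete $Y_1p,\dots,Y_np$ to a basis of $\g^*$ adapted to the flag $F_{\ell}$.
For $i>n$, let $\ell_i \leqslant s-1$ be the largest $\ell$ such that the $i$-th basis vector lies in $F_{\ell}$.
Let $y_1,y_2,\dots$ be the affine coordinates given by this basis and the origin $p$.

For a nonzero multi-index $\alpha = (\alpha_1,\dots,\alpha_n)$, let $j(\alpha)$ be the largest $j$ with $\alpha_j \neq 0$, and put
$$
\lambda(\alpha) = \ell_{j(\alpha)} - m_{j(\alpha)} + \sum_a \alpha_am_a.
$$
Let $S_i$ be the finite set of all $\alpha$ with $\sum_a\alpha_a \geqslant 2$ and $\lambda(\alpha) \leqslant \ell_i$.
If $\alpha \in S_i$, then $\ell_{j(\alpha)} < \lambda(\alpha) \leqslant \ell_i$, and hence $j(\alpha)<i$.
So we can define recursively
$$
d_i = \max\bigl(\{1\} \cup \{w(\alpha) \mid \alpha \in S_i\}\bigr), \qquad w(\alpha) = \sum_a\alpha_ad_a, \qquad i = 1,\dots,\dim\g.
$$

\begin{proposition}
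\label{prop-graph}
The orbit $\orbit$ is given by equations $y_i = \Phi_i(y_1,\dots,y_n)$, $i>n$, where $\Phi_i$ is a polynomial of degree at most $d_i$.
\end{proposition}

\begin{proof}
Consider the map $\R^n \to \orbit$ that takes $t$ to
$$
\Ad^*(\exp t_1Y_1 \cdots \exp t_nY_n)\,p = p + \sum_{\alpha \neq 0}\frac{t^{\alpha}}{\alpha!}\,Y_1^{\alpha_1}\cdots Y_n^{\alpha_n}p.
$$
The term with the index $\alpha$ lies in $F_{\lambda(\alpha)}$.
So the coordinates of the image of $t$ are
$$
y_i = t_i + Q_i(t) \quad \text{for } i \leqslant n, \qquad y_i = Q_i(t) \quad \text{for } i>n,
$$
where $Q_i$ is a linear combination of the monomials $t^{\alpha}$ with $\alpha \in S_i$.
The first $n$ equations are triangular.
They express $t_i$ as a polynomial in $y_1,\dots,y_i$ of degree at most $d_i$.
Substituting into the other equations, we see that the image of our map is a graph of the required form.
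This graph is closed. It is also open in $\orbit$, since the map is an immersion and $\dim\orbit = n$.
The orbit is connected, so it coincides with the graph.
\end{proof}

\begin{proposition}
\label{prop-count}
For every $\alpha \neq 0$ there are integers $e_1,\dots,e_n \geqslant 0$ such that
$$
w(\alpha) \leqslant \prod_a(e_a+1), \qquad \sum_a e_am_a \leqslant \lambda(\alpha)-1.
$$
\end{proposition}

\begin{proof}
For $0 \leqslant i \leqslant n$ and an integer $c \geqslant 0$ put
$$
\pi_i(c) = \max\prod_{a \leqslant i}(e_a+1), \qquad \sigma_i(c) = \max\sum_{a \leqslant i}e_ad_a,
$$
where both maxima are taken over integers $e_a \geqslant 0$ with $\sum_{a \leqslant i}e_am_a \leqslant c$.
For an integer $\ell \geqslant 1$ put
$$
\mu_i(\ell) = \inf_{c \geqslant 0}\bigl(\pi_i(\ell-1+c) - \sigma_i(c)\bigr).
$$
Then $\mu_0(\ell) = 1$, the function $\mu_i$ is nondecreasing, and $\mu_i(\ell) \leqslant \pi_i(\ell-1)$.
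So it is enough to prove that
\begin{equation}
\label{eq-goal}
w(\alpha) \leqslant \mu_{j(\alpha)}(\lambda(\alpha)).
\end{equation}

We need two properties of the functions $\mu_i$. First, the inequality $\sigma_i(b+c) \geqslant \sigma_i(b)+\sigma_i(c)$ gives
\begin{equation}
\label{eq-mu-1}
\mu_i(\ell)+\sigma_i(b) \leqslant \mu_i(\ell+b), \qquad b \geqslant 0.
\end{equation}
Second,
\begin{equation}
\label{eq-mu-2}
d_i \leqslant \mu_{i-1}(\ell) \quad \Longrightarrow \quad \mu_{i-1}(\ell) \leqslant \mu_i(\ell).
\end{equation}
Indeed, for any $c$ we have $\sigma_i(c) = ed_i + \sigma_{i-1}(c-em_i)$ with some integer $0 \leqslant e \leqslant c/m_i$. Then
\begin{align*}
\mu_{i-1}(\ell)+\sigma_i(c) &\leqslant (e+1)\bigl(\mu_{i-1}(\ell)+\sigma_{i-1}(c-em_i)\bigr)\\
&\leqslant (e+1)\,\pi_{i-1}(\ell-1+c-em_i) \leqslant \pi_i(\ell-1+c).
\end{align*}

Now we prove by induction on $i$ that $d_i \leqslant \mu_{i-1}(\ell_i)$ and that~\eqref{eq-goal} holds when $j(\alpha) = i$.
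For $a<i$ the induction hypothesis gives $d_a \leqslant \mu_{a-1}(\ell_a) \leqslant \mu_{a-1}(\ell_i)$.
By~\eqref{eq-mu-2},
$$
1 = \mu_0(\ell_i) \leqslant \mu_1(\ell_i) \leqslant \dots \leqslant \mu_{i-1}(\ell_i).
$$
For $\alpha \in S_i$ we have $j(\alpha)<i$, so $w(\alpha) \leqslant \mu_{j(\alpha)}(\ell_i) \leqslant \mu_{i-1}(\ell_i)$.
Thus $d_i \leqslant \mu_{i-1}(\ell_i)$, and~\eqref{eq-mu-2} gives $d_i \leqslant \mu_i(\ell_i)$.

Finally, let $j(\alpha) = i$. Lowering $\alpha_i$ by one gives a multi-index $\beta$ with $\sum_a\beta_am_a = \lambda(\alpha)-\ell_i$.
By~\eqref{eq-mu-1},
$$
w(\alpha) \leqslant d_i + \sigma_i(\lambda(\alpha)-\ell_i) \leqslant \mu_i(\ell_i) + \sigma_i(\lambda(\alpha)-\ell_i) \leqslant \mu_i(\lambda(\alpha)).
$$
This completes the induction.
\end{proof}

\begin{theorem}
\label{th-upper}
Every coadjoint orbit of the free Carnot group of rank $r \geqslant 2$ and step $s \geqslant 2$ is, in suitable affine coordinates, the graph of a polynomial map of degree at most $\tau_r(s-2)$.
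In particular, $D(r,s) \leqslant \tau_r(s-2)$.
\end{theorem}

\begin{proof}
The numbers $m_1,\dots,m_n$ form a part of the list $k_1,k_2,\dots$, counted with multiplicities.
Since $\ell_i \leqslant s-1$, Proposition~\ref{prop-count} gives $d_i \leqslant \tau_r(s-2)$ for all $i$.
Now apply Proposition~\ref{prop-graph}.
\end{proof}

\begin{theorem}
\label{th-exact}
For $r,s \geqslant 2$ we have $D(r,s) \leqslant 2^{s-2}$. Equality holds if and only if $r \geqslant s-1$.
\end{theorem}

\begin{proof}
The inequality follows from Theorem~\ref{th-upper} and~\eqref{eq-tau-growth}. This also settles the case $s=2$, so let $s \geqslant 3$.

Take $q = s-2$ and $e = (1,\dots,1)$.
By Proposition~\ref{prop-generators} the algebra $\n_e$ has step $s$ and is generated by the $s-1$ elements $x_0,X_1,\dots,X_q$.
By Theorem~\ref{th-casimir} it has orbits with $\delta = 2^{s-2}$.
Remark~\ref{rem-quotient} gives the equality for $r \geqslant s-1$.

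Conversely, let $\delta(\orbit) = 2^{s-2}$. Then $d_i \geqslant 2^{s-2}>1$ for some $i>n$.
By Proposition~\ref{prop-count} there are $e_a$ such that
$$
2^{s-2} \leqslant \prod_a(e_a+1) \leqslant 2^{\sum e_a} \leqslant 2^{\sum e_am_a} \leqslant 2^{\ell_i-1} \leqslant 2^{s-2}.
$$
All these inequalities are equalities.
So $\ell_i = s-1$, every $e_a$ is $0$ or $1$, and at least $s-2$ of the numbers $m_a$ are equal to $1$.
Since $i>n$ and $\ell_i = s-1$, the space $F_{s-1} = (\g^2)^{\circ}$ is not contained in $\g p = (\Ker B_p)^{\circ}$.
This means that $\Ker B_p \not\subset \g^2$.
So one of the $r$ basis vectors outside $\g^2$ is not among $Y_1,\dots,Y_n$, and $s-2 \leqslant r-1$.
\end{proof}

A standard argument with Pfaffians shows that the dimension $2N$ in Theorem~\ref{th-casimir} cannot be reduced.

\begin{proposition}
Assume that a coadjoint orbit $\orbit$ of a nilpotent Lie algebra $\n$ has codimension one in its affine hull. Then $\dim\n \geqslant 2\delta(\orbit)$.
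\end{proposition}

\begin{proof}
Let $\A$ be the affine hull and let $n = \dim\orbit$.
By Remark~\ref{rem-quotient} and Proposition~\ref{prop-graph}, there are affine coordinates on $\A$ in which $\orbit$ is the zero set of a polynomial $h = y_{n+1} - \Phi(y_1,\dots,y_n)$.
Every polynomial on $\A$ vanishing on $\orbit$ is divisible by $h$.
So $\deg h = \delta(\orbit)$, and the group preserves the line $\R h$.
The action is unipotent, hence $h$ is invariant.

The Poisson brackets of the coordinates on the invariant subspace $\A$ form a skew-symmetric matrix of order $n+1$.
Its entries are affine functions, and its generic rank is $n$.
At a generic point its kernel is spanned by the vector of signed principal Pfaffians of order $n$, which have degree at most $n/2$.
This kernel contains $dh$, and the last component of $dh$ is $1$.
So the vector of Pfaffians is a nonzero polynomial multiple of $dh$, and $\deg h - 1 \leqslant n/2$.
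Finally, central elements of $\n$ are constant on $\A$, so $\dim\n \geqslant \dim\A+1 = n+2$.
\end{proof}

\begin{example}
Theorem~\ref{th-exact} gives $D(r,3) = 2$, in agreement with the degrees found in~\cite{podobryaev}.
The stronger assertion of~\cite[Corollary~1]{podobryaev}, that the non-affine orbits in step 3 are direct products of quadrics, fails for $r \geqslant 4$.
Indeed, the operators $\partial_x,\ \partial_y,\ x^2,\ xy,\ x,\ y,\ 1$ on $\R[x,y]$ span a 3-step Lie algebra with four generators.
Take a functional that evaluates the last five elements at the origin.
In its affine hull $\R^6$, the orbit of this functional is
$$
\R^2 \times \{(x,y,u,v) \mid u = x^2,\ v = xy\}.
$$
It has codimension two, and three linearly independent quadratic polynomials vanish on it, namely $u-x^2$, $v-xy$ and $uy-vx$.
For a product of two quadric hypersurfaces and an affine space there are only two.
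\end{example}

\section{\label{sec-rank}Free Carnot groups of arbitrary rank}

The algebra $\n_e$ needs many generators, so it is not a quotient of a free Lie algebra $\f$ of small rank.
We will represent it as a quotient of an ideal of $\f$, using commutators as generators.
The main point is to show that the degree survives the passage from the orbit of the ideal to the orbit of the whole group.
We start with two known properties of ideals.

\begin{proposition}
\label{prop-ideal}
Let $\fa$ be a graded ideal of $\f$.\\
\emph{(1)} A set of homogeneous elements of $\fa$ that is linearly independent modulo $[\fa,\fa]$ is a part of a homogeneous free generating set of $\fa$.\\
\emph{(2)} If $\xi \in \f \setminus \fa$ and $\eta \in \fa \setminus [\fa,\fa]$, then $[\xi,\eta] \notin [\fa,\fa]$.
\end{proposition}

\begin{proof}
(1) Complete the set to a homogeneous basis of $\fa$ modulo $[\fa,\fa]$. By induction on the degree, this basis generates $\fa$.
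The algebra $\fa$ is free by the Shirshov--Witt theorem.
So the graded algebra associated with its lower central series is the free Lie algebra on $\fa/[\fa,\fa]$.
The terms of least length in a nontrivial relation between our generators would give a nontrivial relation there, which is impossible.

(2) The subalgebra $\R\xi+\fa$ is free.
After a linear change of its free generators, one generator $y_0$ is congruent to $\xi$ modulo $\fa$, and the other generators $y$ lie in $\fa$.
By the elimination theorem, the elements $(\ad y_0)^my$ form a basis of $\fa/[\fa,\fa]$.
The operator $\ad\xi$ acts on this basis by increasing $m$, so it is injective.
\end{proof}

For $\rho \geqslant 1$ the subspace $\fa_{\rho} = \sspan\{b_i \mid i>\rho\}$ is a graded ideal of $\f$ of codimension $\rho$.

\begin{proposition}
\label{prop-transfer}
Let $\fa = \fa_{\rho}$, let $K \geqslant k_{\rho}$ be an integer, and let $e_1,\dots,e_q$ be positive integers.
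Assume that $\fa$ contains homogeneous elements $u_0,u_1,\dots,u_q$ and $v_j$ \emph{(}for those $j$ with $e_j \geqslant 2$\emph{)} of degrees at most $K$.
Assume that they are linearly independent modulo $[\fa,\fa]$ and that $\deg v_j \leqslant 2\deg u_j$. If
$$
s \geqslant 2K + \sum_{j=1}^q e_j\deg u_j \qquad \text{and} \qquad s > (\rho+1)K,
$$
then $D(r,s) \geqslant N = \prod(e_j+1)$.
\end{proposition}

\begin{proof}
1. \emph{Choice of a functional.}
For $a = 1,\dots,\rho$, let $\eta_a$ be the element of the form $(\ad b_1)^mu_0$ that has degree $aK+1$.
By Proposition~\ref{prop-ideal}(2), $\eta_a \notin [\fa,\fa]$.
Comparing degrees, we see that the elements $u_j$, $v_j$, $\eta_a$ are linearly independent modulo $[\fa,\fa]$.
Include them in a homogeneous free generating set of $\fa$.
Define a homomorphism $\phi : \fa \to \n_e$ by
$$
u_0 \mapsto x_0, \qquad u_j \mapsto X_j, \qquad v_j \mapsto Z_j \qquad (j \geqslant 1),
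$$
and send all other generators, including $\eta_a$, to zero.
Apply Proposition~\ref{prop-generators} with $\kappa_j = \deg u_j$.
It shows that $\phi$ is surjective and vanishes in degrees greater than $s$.
So $\phi$ is defined on the image $\bar\fa$ of $\fa$ in $\g$.

The $\rho^2$ elements $[b_c,\eta_a]$, where $1 \leqslant a,c \leqslant \rho$, are linearly independent modulo $[\fa,\fa]$.
For fixed $a$ this follows from Proposition~\ref{prop-ideal}(2).
For different $a$ their degrees lie in the disjoint intervals $[aK+2,\ (a+1)K+1]$.
All these degrees are at most $s$.
Fix $p_0 \in \n_e^*$ with $z(p_0) = 1$.
We can now choose $\chi \in \bar\fa^*$ vanishing on $[\bar\fa,\bar\fa]$, and then $p \in \g^*$, such that
\begin{equation}
\label{eq-p}
p|_{\bar\fa} = p_0 \circ \phi + \chi, \qquad
p([b_c,\eta_a]) = \begin{cases} 1, & a=c,\\ 0, & a \neq c. \end{cases}
\end{equation}
Since $\phi(\eta_a) = 0$, we also have
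\begin{equation}
\label{eq-eta}
p([\eta_a,\bar\fa]) = 0.
\end{equation}

2. \emph{The orbit of the subgroup $A = \exp\bar\fa$.}
Let $\A \subset \g^*$ be the affine subspace of all $p'$ such that $p'|_{\bar\fa} = p_1 \circ \phi + \chi$ for some $p_1 \in \n_e^*$ with $z(p_1) = 1$.
The map $\pi : p' \mapsto p_1$ is an $A$-equivariant affine map of $\A$ onto the hyperplane $z=1$.
Its fibers are cosets of $\bar\fa^{\circ}$.

By~\eqref{eq-p} and~\eqref{eq-eta}, the vectors $\eta_ap$ form a basis of $\bar\fa^{\circ}$.
For $\eta \in \sspan\{\eta_a\}$ we have $p([\eta,[\eta,\g]]) = 0$ by~\eqref{eq-eta}, and so $\Ad^*(\exp\eta)p = p+\eta p$.
Thus $(\Ad^*A)p$ contains the whole fiber of $\pi$ through $p$.
Consequently $(\Ad^*A)p$ is the preimage under $\pi$ of the orbit of $p_0$.
By Theorem~\ref{th-casimir} it is a hypersurface in $\A$, and a polynomial of degree less than $N$ that vanishes on it vanishes on $\A$.

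3. \emph{The orbit $\orbit = (\Ad^*G)p$.}
Assume that $\delta(\orbit)<N$. Then $\A \subset \orbit$ by the previous step.
The orbit is an embedded submanifold, so every vector parallel to $\A$ has the form $\xi p$ with $\xi \in \g$.
The functions $\eta_a$ are constant on $\A$, hence $p([\xi,\eta_a]) = 0$ for all $a$.
By~\eqref{eq-p} and~\eqref{eq-eta} this implies $\xi \in \bar\fa$.
We obtain $\dim\A \leqslant \dim(\bar\fa p) = \dim\A-1$, a contradiction.
\end{proof}

It remains to choose the exponents. We treat the cases $r^2 \leqslant s$ and $r^2>s$ separately.
Note that $r^2$ is the sum of all $k_i$ with $k_i \leqslant 2$.
In Propositions~\ref{prop-small-rank} and~\ref{prop-large-rank}, the threshold for $s$ does not depend on $r$.

Let $\omega = \omega(r,s)$ be the largest number such that $k_1+\dots+k_{\omega} \leqslant s$.
The upper estimate in the next statement follows S.~Ramanujan's method for the divisor function~\cite{ramanujan}; see also~\cite{afshar}.

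\begin{proposition}
\label{prop-small-rank}
If $r^2 \leqslant s$ and $s$ is sufficiently large, then
$$
\log_2D(r,s) \geqslant \omega - 2s^{2/3} - 4, \qquad \log_2\tau_r(s) \leqslant \omega + 1 + 2s^{2/3}\log_2(s+1).
$$
\end{proposition}

\begin{proof}
Put $K = k_{\omega+1}$. Since $r^2 \leqslant s$, we have $K \geqslant 3$.
All basis elements of degree less than $K$ are among the first $\omega$. So Witt's formula gives
\begin{equation}
\label{eq-K}
r^{K-1} \leqslant s < k_1+\dots+k_{\omega}+K \leqslant \min\{2r^K,\ (\omega+1)K\}.
\end{equation}
In particular, $K \leqslant 1+\log_2s$ and $\omega > s/K-1$.

Put $\theta = \log_2(3/2) = 0.584\ldots$, and let $\rho \geqslant 1$ be the number of indices with $k_i \leqslant \theta K$.
We have $\lfloor\theta K\rfloor \leqslant \frac23(K-1)$.
For $3 \leqslant K \leqslant 8$ this is checked directly, and for $K \geqslant 9$ it holds without the integer part. Hence
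$$
\rho \leqslant 2r^{\lfloor\theta K\rfloor} \leqslant 2s^{2/3}.
$$
So for large $s$ we have $q = \omega-\rho-4 \geqslant 1$ and $s>(\rho+1)K$.

The commutator subalgebra of $\fa_{\rho}$ lies in degrees greater than $K$.
Therefore $b_{\rho+1},\dots,b_{\omega}$ are linearly independent modulo this subalgebra.
Take $u_0 = b_{\omega}$, and take $u_j = b_{\rho+j}$, $e_j = 1$ for $j = 1,\dots,q$.
Each of the four numbers $k_{\omega-3},\dots,k_{\omega}$ exceeds $K/2$, so $\sum_{j=1}^q\deg u_j \leqslant s-2K$.
Proposition~\ref{prop-transfer} gives $D(r,s) \geqslant 2^q$, which proves the first inequality.

Now consider any integers $e_i \geqslant 0$ with $\sum e_ik_i \leqslant s$. Then
$$
\log_2(e_i+1) \leqslant
\begin{cases}
\log_2(s+1), & i \leqslant \rho,\\
e_ik_i/K + (1-k_i/K), & \rho<i \leqslant \omega,\\
e_ik_i/K, & i>\omega.
\end{cases}
$$
In the middle case we used $\theta < k_i/K \leqslant 1$ and the inequality $\log_2(e+1) \leqslant 1+\theta(e-1)$ for integers $e \geqslant 1$.
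Summing and using~\eqref{eq-K}, we get
$$
\sum_i\log_2(e_i+1) \leqslant \rho\log_2(s+1) + \frac{s}{K} + \sum_{i \leqslant \omega}\Bigl(1-\frac{k_i}{K}\Bigr) \leqslant \rho\log_2(s+1)+\omega+1.
$$
This proves the second inequality.
\end{proof}

\begin{proposition}
\label{prop-large-rank}
If $r^2>s$ and $s$ is sufficiently large, then
$$
\log_2D(r,s) \geqslant \log_2\tau_r(s) - \sqrt{s}\,\log_2(s+1) - 3\sqrt{s} - 2.
$$
\end{proposition}

\begin{proof}
Put $\rho = \lfloor\sqrt{s}\rfloor<r$, $K = 2$ and $c = \rho(\rho-1)-2$.
For large $s$ we have $c+4 \leqslant s \leqslant c+3\rho+2$ and $s>2(\rho+1)$.
Let $U$ be the set of commutators $[b_i,b_j]$ with $i<j \leqslant \rho$. It has $c/2+1$ elements.
Together with $b_{\rho+1},\dots,b_r$ they are linearly independent modulo $[\fa_{\rho},\fa_{\rho}]$.

Choose exponents $e_i$ at which the maximum $\tau_r(c)$ is attained.
After a rearrangement we may assume that they do not increase.
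Then $e_i = 0$ whenever $k_i \geqslant 3$, because $r^2>c$.
Discard the zero exponents and the exponents $e_1,\dots,e_{\rho}$.
This decreases the product $\prod(e_i+1)$ by a factor of at most $(s+1)^{\rho}$.

For a remaining index $i$, take $u_i = b_i$ if $k_i = 1$, and take $u_i \in U$ if $k_i = 2$.
If $e_i \geqslant 2$, take also $v_i \in U$.
The index $i$ needs at most $e_ik_i/2$ elements of $U$.
So all these elements can be chosen distinct, and one more is left for $u_0$.
Proposition~\ref{prop-transfer} gives $D(r,s) \geqslant \tau_r(c)(s+1)^{-\rho}$; if no index remains, this inequality is trivial.
Finally, $\tau_r(c) \geqslant 2^{-3\rho-2}\tau_r(s)$ by~\eqref{eq-tau-growth}.
\end{proof}

\begin{theorem}
\label{th-asymptotics}
There is an absolute constant $C$ such that for all $r,s \geqslant 2$
$$
2^{-Cs^{2/3}\log s}\,\tau_r(s) \leqslant D(r,s) \leqslant \tau_r(s-2).
$$
\end{theorem}

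\begin{proof}
The upper bound is Theorem~\ref{th-upper}.
For large $s$ the lower bound follows from Propositions~\ref{prop-small-rank} and~\ref{prop-large-rank}.
For the finitely many other values of $s$ we can increase $C$, since $D(r,s) \geqslant 1$ and $\tau_r(s) \leqslant 2^s$.
\end{proof}

\begin{corollary}
As $s \to \infty$, we have $\log D(r,s) \sim \log\tau_r(s)$ uniformly in $r \geqslant 2$.
For each fixed $r \geqslant 2$,
$$
\log_2D(r,s) \sim \frac{s}{\log_rs}.
$$
\end{corollary}

\begin{proof}
By~\eqref{eq-K}, for $s \geqslant 4$ we have
$$
\log_2\tau_r(s) \geqslant \log_2\tau_2(s) \geqslant \omega(2,s) > \frac{s}{1+\log_2s}-1.
$$
So the first statement follows from Theorem~\ref{th-asymptotics}.

Now fix $r$. By Proposition~\ref{prop-small-rank} and Theorem~\ref{th-upper}, $\log_2D(r,s) = \omega+O(s^{2/3}\log s)$.
By~\eqref{eq-K}, the number $K = k_{\omega+1}$ equals $\log_rs+O(1)$, and $\omega>s/K-1$.
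Fix $0<\eps<1$. There are $O(r^{(1-\eps)K}) = O(s^{1-\eps})$ indices with $k_i \leqslant (1-\eps)K$.
The number of the other indices $i \leqslant \omega$ is at most $s/((1-\eps)K)$.
Hence $\omega \sim s/\log_rs$.
\end{proof}

\section*{Appendix}

We write out the extremal examples of steps 4 and 5.
Here $e = (1,\dots,1)$, and $x_{ij\dots}$ denotes the coefficient of $T_iT_j\cdots$ in $P$.

\begin{example}
For $e = (1,1)$ put $Y = E_1(1)$.
The algebra $\n_e$ has the basis $X_1$, $X_2$, $Y$, $x_0$, $x_1$, $x_2$, $x_{12}$, $z$ and the following nonzero brackets:
$$
\begin{array}{lll}
{[X_1,x_0]} = x_1, & [X_1,x_2] = 2x_{12}, & [X_1,x_{12}] = -z,\\[2pt]
{[X_2,x_0]} = 2x_2, \quad & [X_2,x_1] = 2x_{12}, \quad & [X_2,x_2] = -z,\\[2pt]
{[X_1,X_2]} = 2Y, & [Y,x_0] = x_{12}, & [Y,x_1] = -z.
\end{array}
$$
It has step 4 and is generated by $X_1$, $X_2$, $x_0$.
Its Casimir functions are generated by $z$ and
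$$
C_e = z^3x_0 + z^2x_1x_{12} + (zx_2+x_{12}^2)^2.
$$
So every free Carnot group of step 4 and rank $r \geqslant 3$ has six-dimensional coadjoint orbits that are quartic hypersurfaces in their affine hulls.
\end{example}

\begin{example}
For $e = (1,1,1)$ the algebra $\n_e$ has dimension 16, step 5 and four generators.
Its orbits in the hyperplane $z=1$ are the level sets of the following polynomial of degree 8:
$$
f = x_0 + x_1x_{123} + (x_2+x_{12}x_{123})(x_{23}+x_{123}^2) + \bigl(x_3+x_{13}x_{123}+(x_{23}+x_{123}^2)^2\bigr)^2.
$$
\end{example}

\end{document}
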